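# Allocating online advertisement space in a known market: tight PSPACE-hardness of the best competitive ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search engine knows all bids and budgets before the day begins. Only the queries are uncertain. The guarantees of Mehta et al. for allocating these queries, and those of Mahdian, Nazerzadeh and Saberi for doing so with unreliable estimates, are designed for the worst market. We ask whether an engine can obtain the best guarantee available in its own market.

With small bids, the best competitive ratio of any market lies between $1-1/e$ and $1$. We prove that, for every sufficiently small fixed $\varepsilon>0$, it is PSPACE-complete to distinguish markets where it is at most $1-1/e+\varepsilon$ from markets where it is at least $1-\varepsilon$. Unless PSPACE = MA, no polynomial-time algorithm guarantees $1-1/e+\varepsilon$ even on the markets that admit a $(1-\varepsilon)$-competitive *online* algorithm. These results hold when each advertiser uses a single bid value. We also show that polynomial space suffices to approach the optimal tradeoff of any market between accurate and inaccurate estimates. For estimates given by an oracle, we prove an NP-hardness gap at every point beyond the tradeoff common to all markets.

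## 1 Introduction

In sponsored search, advertisers submit keyword bids and daily budgets, and the search engine assigns each arriving query to one of them. When bids are small compared to budgets, the algorithm of Mehta et al. [21] earns a $1-1/e$ fraction of the offline optimum, and in some markets no online algorithm does better.

Mahdian, Nazerzadeh and Saberi [20] argued that this analysis neglects what the engine knows. They gave the algorithm unreliable estimates and measured it by two numbers: a ratio $\gamma_w$ that holds in the worst case, and a ratio $\gamma_a$ that holds when the estimates are accurate. Their tradeoff curve is still a worst case over markets. In their model, however, the table of bids is known exactly and in advance. The table matters: they close by reporting a simulated market in which their algorithm does far better than its guarantee.

What an engine would like, then, is the best tradeoff *for the market it actually has*. For selling a single resource to several fare classes, the corresponding tradeoff can be found by linear programming [3]. One might hope for the same here, since the offline problem is a linear program and small bids remove all issues of rounding.

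We show that this hope fails by the largest possible margin. Let $\rho(M)$ be the best competitive ratio of an online algorithm that knows the market $M$ and has unlimited computing power. Then $1-1/e\le\rho(M)\le1$. Our main result is that it is PSPACE-hard to tell $\rho(M)\le 1-1/e+\varepsilon$ from $\rho(M)\ge1-\varepsilon$.

This gives the constant $1-1/e$ a second meaning. It was known to be the limit imposed by ignorance of the future. Unless PSPACE = MA, it remains the limit for efficient algorithms on markets where ignorance of the future costs almost nothing. In particular, the algorithm of Mehta et al. is an optimal polynomial-time approximation to the best online algorithm. The result also rules out a factor-revealing program of polynomial size, or any other efficiently checkable certificate, that proves $\rho(M)>1-1/e+\varepsilon$ for all markets with $\rho(M)\ge1-\varepsilon$, unless PSPACE = NP.

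In the last part of the paper we turn to the whole tradeoff curve. Polynomial space suffices to approach every achievable pair $(\gamma_w,\gamma_a)$ of a given market, so PSPACE is the right class. In the oracle model, every pair beyond those that all markets can approach is NP-hard to decide, again with near-perfect markets on one side of the gap.

**Related work.** The bound $1-1/e$ and the triangular instance that we use go back to Karp, Vazirani and Vazirani [16]. See [5] for the primal-dual analysis and [1] for single-bid markets. The tradeoff of [20] has been extended or improved by Jin and Ma [15], Spaeh and Ene [26], Choo, Jin and Shin [7], and Lindermayr, Megow and Paul [17]. These guarantees are uniform over a class of markets. Tradeoffs tailored to the given advice are known for a single resource [3, 14].

Two earlier hardness results are closest to ours. Burley and Irani [6] showed that it is PSPACE-hard to determine the behavior of an optimally competitive algorithm for a metrical task system with a given set of tasks. Papadimitriou, Pollner, Saberi and Wajc [22], building on [8], showed that the optimal policy for stochastic online matching is PSPACE-hard to approximate within some constant close to 1. Teng and Yang [27] prove APX-hardness for known i.i.d. arrivals. These matching results concern unit capacities; with large budgets, i.i.d. arrivals admit efficient near-optimal algorithms [9]. Our result concerns adversarial arrivals and arbitrarily large budgets, and its gap is tight. We know of no earlier hardness result for $\rho(M)$.

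Our tools are arithmetization [19, 25, 28], the halving algorithm [18], PCPs of proximity [4, 12, 10] and parallel repetition [24, 23, 13]. The locks of Section 3 use the standard minimization form of label cover [2], and are close in spirit to decodable PCPs [11].

## 2 The query allocation problem in a known market

A *market* $M$ explicitly lists advertisers $i$ with rational budgets $B_i>0$, keywords $j$, and rational bids $b_{ij}\ge0$. It is *single-bid* if all positive bids of any one advertiser are equal.

We work in the small-bid limit, where queries are divisible. An *input* is a finite sequence of batches, each a positive amount of one keyword. The algorithm irrevocably divides each batch among the advertisers, and may discard some of it. An advertiser pays her bid per unit until her budget is spent, at which point she is *exhausted*. We write ALG for the revenue of the algorithm and OPT for the offline optimum, which is the value of a linear program. If the total amount of keyword $j$ is $n_j$, then for every set $Z$ of advertisers

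$$\mathrm{OPT}\le\sum_{i\in Z}B_i+\sum_j n_j\max_{i\notin Z}b_{ij},\tag{1}$$

where an empty maximum is zero.

Let $\rho(M)$ be the supremum of the numbers $\gamma$ such that some online algorithm for $M$ has $\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{OPT}$ on every input. Revenue is concave in the allocation. So, when running time is not an issue, a randomized algorithm can be replaced by its mean. By [21, 5], $\rho(M)\ge1-1/e$.

**Unreliable estimates.** We consider both forms of estimates in [20].

- In the *oracle model*, each batch comes with an arbitrary recommended advertiser, and EST is the revenue from following all recommendations. The *target* of a pair $(\gamma_w,\gamma_a)\in[0,1]^2$ is $\max(\gamma_w\mathrm{OPT},\gamma_a\mathrm{EST})$.
- In the *frequency model*, a vector $\hat n$ is given in advance. The target is $\max(\gamma_w,\gamma_a)\,\mathrm{OPT}$ if $n=\hat n$, and $\gamma_w\mathrm{OPT}$ otherwise.

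A pair is *achievable* in $M$ if some online algorithm meets its target on every input. In both models $(\gamma,\gamma)$ is achievable when $\gamma<\rho(M)$, and no pair with $\gamma_w>\rho(M)$ is achievable.

**Example.** Take $N$ advertisers with equal budgets. For each nonempty $S\subseteq[N]$, take a keyword on which exactly the members of $S$ bid 1. An adversary can remove the advertisers from $S$ one at a time in random order, and this drives $\rho$ to $1-1/e$ as $N$ grows. Now keep only the keywords whose sets are suffixes of one fixed ordering. Then $\rho=1$, because it is optimal to serve the earliest bidder who has budget left. Our reduction makes it hard to tell which of these two situations the engine is in.

**Theorem 1.** *Fix $\varepsilon>0$ and a language $L\in\mathrm{PSPACE}$. There is a polynomial-time map from strings $x$ to single-bid markets $M_x$, with bids in a finite set depending only on $\varepsilon$, such that:*

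1. *If $x\in L$, there is a distribution on inputs of polynomial size, all with $\mathrm{OPT}\ge1$, on which every online algorithm has expected revenue at most $1-1/e+\varepsilon$. In particular $\rho(M_x)\le1-1/e+\varepsilon$.*
2. *If $x\notin L$, some deterministic online algorithm is $(1-\varepsilon)$-competitive in $M_x$.*

Call an online algorithm *efficient* if it takes the market as input and runs in time polynomial in the size of the market and of the input so far.

**Corollary 2.** *Fix $\varepsilon>0$. If an efficient randomized algorithm is $(1-1/e+\varepsilon)$-competitive in every single-bid market with $\rho(M)\ge1-\varepsilon$, then $\mathrm{PSPACE}=\mathrm{MA}$. If the algorithm is deterministic, then $\mathrm{PSPACE}=\mathrm{NP}$.*

**Proof:** Apply Theorem 1 with $\varepsilon/2$. If $x\in L$, some input of polynomial size has $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}\le1-1/e+\varepsilon/2$. If $x\notin L$, this ratio is at least $1-1/e+\varepsilon$ whenever $\mathrm{OPT}>0$. An input is therefore a witness for $x\in L$. The verifier computes OPT by linear programming and estimates the ratio from $O(1/\varepsilon^2)$ runs. One run suffices for a deterministic algorithm. □

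The corollary also bounds $\gamma_w$ for efficient algorithms that use estimates, since $\gamma_w$ must hold whatever estimates are supplied. Theorem 1 is proved in the next three sections. At the end of Section 5 we show that both results also hold for indivisible queries with small bids.

## 3 The Reduction

The market contains many small copies of the example above, called *cores*. Every keyword also receives very high bids from a few other advertisers, called *keys*. A greedy algorithm faces a real choice only after it has exhausted the keys of a keyword. An adversary who uses many keys thus hands the algorithm a large revenue.

We arrange that the only cheap way to reach many cores is to spell out transcripts of an interactive proof that $x\in L$. The coins of this proof are the orders in which advertisers are removed from the cores. If $x\in L$, the coins can be random. If $x\notin L$, nearly all of them must be predictable.

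**A proof system with predictable coins.** In an ordinary interactive proof, one lucky coin may let a false statement pass. We need a version in which almost every coin has to be lucky. The following lemma is proved in Appendix A.

**Lemma 3.** *Fix $L\in\mathrm{PSPACE}$, an integer $q\ge2$ and $\eta\in(0,1)$. Given $x$, one can construct in polynomial time a circuit that accepts or rejects transcripts $(\mu_1,c_1,\dots,\mu_D,c_D)$. Here $D$ is a power of two, the messages $\mu_d$ are bit strings of a fixed polynomial length, and the coins $c_d$ lie in $[q]$. Moreover:*

*(a) If $x\in L$, there is a rule for choosing each $\mu_d$ from the preceding part of the transcript so that the circuit accepts for all coins.*

*(b) If $x\notin L$, there is a function $\mathrm{pred}$ such that every accepted transcript has $c_d=\mathrm{pred}(\mu_1,c_1,\dots,\mu_d)$ for all but at most $\eta D$ indices $d$.*

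**Locks.** There are exponentially many transcripts, so they cannot each have a key. The next lemma, proved in Appendix B, lets polynomially many keys stand for them. For finite sets $Y$ and $\Sigma$, call the elements of $Y\times\Sigma$ *public keys*, and identify a function $\varphi:Y\to\Sigma$ with its graph.

**Lemma 4.** *For all $C\ge1$ and $\delta\in(0,1)$ there are a power of two $\kappa$ and a polynomial-time algorithm as follows. Its input consists of explicit sets $Y$ and $\Sigma$ whose sizes are powers of two, with $|\Sigma|\ge2$, a partition of $Y$ into equal classes colored $1,\dots,\kappa$, and a circuit deciding a set $\Phi\subseteq\Sigma^Y$. A public key $(y,\sigma)$ has the color of $y$. The output is a* lock*, consisting of:*

- private keys*, with positive weights and with colors $\kappa+1$ or $\kappa+2$;*
- *a set $\Omega$ of* tests*, where $|\Omega|$ is a power of two and all weights are multiples of $1/(2|\Omega|)$;*
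- *for each test, a list of* combinations*, each a set of public and private keys of distinct colors.*

*Say that a set of keys* opens *a test if it contains one of its combinations. Then:*

*(a) For each $\varphi\in\Phi$ there is a set $U_\varphi$ of private keys of weight 1 such that $U_\varphi\cup\varphi$ opens every test.*

*(b) Let $U$ be a set of private keys of weight at most $C$, and let $A$ be a set of public keys with $|A\cap\varphi|<\frac34|Y|$ for every $\varphi\in\Phi$. Then $U\cup A$ opens at most a $\delta$ fraction of the tests.*

**Constants.** We prove Theorem 1 with $4\varepsilon$ in place of $\varepsilon$, and assume that $1/\varepsilon\ge2$ is an integer. Choose a power of two $N\ge2$ with

$$\frac1N\sum_{i=1}^N\min\Big(1,\sum_{h=1}^i\frac1{N-h+1}\Big)\le1-\frac1e+\varepsilon.\tag{2}$$

This is possible because the left side tends to $\int_0^1\min(1,-\ln(1-y))\,dy=1-1/e$. Set

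$$s=\frac{48N}{\varepsilon^2},\qquad \eta=\frac1{4s},\qquad C_0=\frac{2^s}{\varepsilon^2},\qquad C=\frac N{\varepsilon^2},\qquad \delta=\frac{\varepsilon^2}{2^{N+s}}.$$

Let $\kappa$ be given by Lemma 4. Apply Lemma 3 with $q=N!$, and regard coins as permutations of $[N]$.

**Records.** With only one copy of the proof system, an adversary could keep a predictable main transcript and make a short unpredictable detour in every round. To make this expensive, we nest $s$ levels of the proof system.

The *slots* are the $T=(DN)^s$ tuples $(d_1,h_1,\dots,d_s,h_s)\in([D]\times[N])^s$, in lexicographic order. For $1\le\ell\le s$, a *round* of level $\ell$ is the set of slots with given $(d_1,h_1,\dots,d_\ell)$. A *phase* of level $\ell$ is the set of slots with given $(d_1,h_1,\dots,d_\ell,h_\ell)$. The set of all slots is the phase of level 0. Thus a round $u$ consists of $N$ phases $(u,1),\dots,(u,N)$, and a phase of level $\ell<s$ consists of $D$ rounds of level $\ell+1$. Give round $u$ the weight $\lambda_u=|u|/(sT)$. These weights sum to 1 over all rounds of all levels.

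A *history* gives each round $u$ a message $\mu_u$ and a permutation $\pi_u$. Its *record* at slot $t$ lists:

- $\mu_u$, for every round $u$ whose first slot is at most $t$;
- $\pi_u(h)$, for every phase $(u,h)$ that ends strictly before $t$.

A record $w$ determines the record $w_{\le t}$ at its own slot and at each earlier slot $t$. We encode the records at each slot by bit strings of a common polynomial length $\nu$.

Let $P=(u,h)$, and let $w$ be a record at the last slot of $P$. For each round contained in $P$, the record lists at least $N-1$ values of its permutation, and hence determines it. Call $w$ a *word for $P$* if, for every phase $P'\subseteq P$ of level less than $s$, the $D$ rounds of $P'$ form an accepted transcript.

The *anchor* of this word is its record at the first slot of $u$. Its *survivors* are the set $[N]\setminus\{\pi_u(1),\dots,\pi_u(h-1)\}$.

**Footprints and hashing.** Let $F$ be the smallest field of characteristic two with $|F|\ge10\kappa\nu C_0T$, and identify its elements linearly with bit strings. For a record $v$, let $\bar v$ be the polynomial over $F$ whose coefficients are the bits of $v$. For distinct records at one slot, these polynomials agree at fewer than $\nu$ points.

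The public keys of the market are the triples $(t,z,\sigma)$, where $t$ is a slot and $z,\sigma\in F$. The color of such a key is given by the first $\log_2\kappa$ bits of $z$. The *footprint* of a word $w$ for $P$ is

$$\{(t,z,\overline{w_{\le t}}(z)):t\in P,\ z\in F\}.$$

For $z_1,z_2\in F$ and $b\in[s]$, consider the function that maps a record $a$ to the first $b$ bits of $z_2\bar a(z_1)$. Let $\mathcal H$ be the family of these functions, indexed by $(z_1,z_2,b)$. For fixed $b$ and random $z_1,z_2$, two distinct anchors of a round collide with probability at most

$$\nu/|F|+2^{-b}\le2\cdot2^{-b}.\tag{3}$$

We use $s$ different output lengths because any single length could be attacked by using just enough anchors to cause collisions.

A *site* is a triple $(u,g,c)$, where $u$ is a round, $g\in\mathcal H$, and $c$ is a bit string of the output length of $g$. For each site and each nonempty $S\subseteq[N]$ we build a lock $(u,g,c,S)$. Its *words* are the words for $P=(u,N-|S|+1)$ whose survivors are $S$ and whose anchor $a$ has $g(a)=c$. We apply Lemma 4 with $Y=P\times F$, with $\Sigma=F$, and with $\Phi$ the set of footprints of these words. Membership in $\Phi$ can be decided in polynomial time, since interpolation recovers a word from its footprint.

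The locks share their public keys, but each has its own private keys. By repeating tests we give all locks the same test set $\Omega$. The market is shown in Figure 1.

> **The market $M_x$:**
>
> - *Cores.* For each site $(u,g,c)$ and each $\omega\in\Omega$ there is a core of $N$ advertisers, each with budget $\beta_u=\lambda_u/(N|\mathcal H||\Omega|)$.
> - *Public keys.* Each is an advertiser with budget $\varepsilon/(T|F|)$.
> - *Private keys.* Each private key of a lock $(u,g,c,S)$ is an advertiser whose budget is its weight times $\varepsilon\lambda_u/(N|\mathcal H|)$.
> - *Entry key.* There is one further advertiser, with color $\kappa+3$ and budget $\varepsilon$.
> - *Keywords.* There is one keyword for each lock $(u,g,c,S)$, each test $\omega$, and each combination of $\omega$ in that lock. The advertisers $S$ of core $(u,g,c,\omega)$ bid 1 on it. The entry key and the keys of the combination also bid on it, a key of color $k$ bidding $\varepsilon^{-k}$.

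*Figure 1: The market*

This is a single-bid market, and it can be built in polynomial time for fixed $\varepsilon$. The cores of one site have total budget $\lambda_u/|\mathcal H|$. All cores together have budget at most $2^s$.

## 4 Competitive ratio when the coins are unpredictable

In this section we assume $x\in L$ and prove the first part of Theorem 1.

**Theorem 5.** *If $x\in L$, there is a distribution on inputs of polynomial size, all with $\mathrm{OPT}\ge1$, on which every online algorithm has expected revenue at most $1-1/e+4\varepsilon$.*

**Proof:** Draw all permutations $\pi_u$ independently and uniformly. In every phase of level less than $s$, choose the messages of its $D$ rounds by the rule of Lemma 3(a). Let $w_{\le t}$ be the record of this history at slot $t$. It is a function of the values $\pi_u(h)$ that it lists, and it is a word for every phase $(u,h)$ that ends at $t$.

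Go through the slots in order. At slot $t$, do the following for each phase $(u,h)$ ending at $t$ and each $g\in\mathcal H$. Let $a$, $S$ and $\varphi$ be the anchor, survivors and footprint of $w_{\le t}$ as a word for $(u,h)$. For every test $\omega$ of the lock $(u,g,g(a),S)$, take the first combination contained in $U_\varphi\cup\varphi$, and send an amount $\beta_u$ of its keyword.

The anchor is the same in all $N$ phases of $u$. So the input uses one core for each $(u,g,\omega)$, and these cores have total budget 1. Giving the batch of phase $h$ to advertiser $\pi_u(h)$ exhausts all of them. Hence $\mathrm{OPT}\ge1$.

Next we bound the revenue from keys. The input involves at most one public key for each pair $(t,z)$, and these have total budget at most $\varepsilon$. For each $(u,g)$ it involves $N$ locks, with private keys of weight at most 1 in each. These also have total budget at most $\varepsilon$. Including the entry key, the revenue from keys is at most $3\varepsilon$.

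Finally, consider a core used in round $u$, and let $t$ be the last slot of $(u,h)$. When the batch of this phase arrives, everything that the algorithm has seen is determined by $w_{\le t}$. Given $w_{\le t}$, the values $\pi_u(h),\dots,\pi_u(N)$ form a uniformly random ordering of the survivors. Therefore advertiser $\pi_u(i)$ receives an expected amount at most $\beta_u/(N-h+1)$ of this batch if $h\le i$, and does not bid on it otherwise. Her expected payment is at most

$$\beta_u\min\Big(1,\sum_{h\le i}\frac1{N-h+1}\Big).$$

By (2), the expected revenue from all cores is at most $1-1/e+\varepsilon$. □

## 5 Competitive ratio when the coins are predictable

Now assume $x\notin L$. The adversary may send any keywords, in any order and in any amounts. We show that the greedy algorithm is nearly optimal if it breaks ties correctly. We begin with some definitions.

A record $a$ at the first slot of a round $u$ contains $\mu_u$ and the preceding rounds of the same transcript. Lemma 3(b) therefore gives a predicted permutation for $u$, which we denote by $\mathrm{pred}(a)$. A record at slot $t$ *deviates at level $\ell$* if, for the round $u$ of level $\ell$ containing $t$, it lists a value $\pi_u(h)$ that differs from the predicted one.

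Fix a set $A$ of public keys.

- A word is *paid* if at least $3/4$ of its footprint lies in $A$.
- An anchor of round $u$ is *visible* if it is the anchor of a paid word for some phase $(u,h)$.
- It is *deviant* if some such paid word deviates at the level of $u$.
- A site $(u,g,c)$ is *ambiguous* if $g$ maps two visible anchors of $u$, or a deviant one, to $c$.

Each of these properties is preserved when $A$ grows. The algorithm, shown in Figure 2, evaluates them for the set of currently exhausted public keys.

> **Algorithm:**
>
> Allocate each batch continuously to the highest positive bidder who is not exhausted. Ties occur only within a core $(u,g,c,\omega)$, and are broken as follows.
>
> - If exactly one currently visible anchor $a$ of $u$ has $g(a)=c$, choose the available bidder who comes first in $\mathrm{pred}(a)$.
> - Otherwise choose the available bidder of lowest index.

*Figure 2: The algorithm*

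Fix an input. A keyword *reaches* its core when it is being processed and all its keys are exhausted. Call a core *orderly* if its advertisers have an ordering with the following property: whenever a keyword reaches the core, its set $S$ is a suffix of the ordering, and the algorithm breaks ties by that ordering.

**Lemma 6.** *Let $W$ be the total budget of the cores that are not orderly. Then $\mathrm{OPT}\le(1+\varepsilon)\mathrm{ALG}+W$.*

**Proof:** Consider the end of the input. Let $Z$ contain the exhausted keys, all advertisers of cores that are not orderly, and the longest exhausted suffix of each orderly core. The first sum in (1) is at most $W$ plus the revenue collected from $Z$. To bound the second sum, we follow each unit of the input.

Suppose the unit goes to a key $i$. All higher bidders are exhausted keys, so they lie in $Z$. If $i\notin Z$, the highest bid outside $Z$ is the price paid by $i$. If $i\in Z$, it is at most $\varepsilon$ times that price, because the keys of a keyword have distinct colors.

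Otherwise the unit reaches its core. If $S\subseteq Z$, it contributes nothing. If not, the core is orderly, and the suffix $S$ contains the last advertiser $i^*$ of the core who lies outside $Z$. By the choice of $Z$, she is never exhausted. The unit therefore goes to $i^*$ or to someone earlier. That advertiser is outside $Z$ and pays 1, which is the highest bid outside $Z$.

So the second sum is at most the revenue collected outside $Z$ plus $\varepsilon\,\mathrm{ALG}$. □

The next lemma is the heart of the proof. A word that deviates at one level consists mostly of records that do not deviate at any deeper level. As a result, each record that the adversary pays for is charged at only one of the $s$ levels.

**Lemma 7.** *Let $A$ be a set of public keys with $\alpha=|A|/(T|F|)\le C_0$. The cores at ambiguous sites have total budget at most $48N\alpha/s=\varepsilon^2\alpha$.*

**Proof:** Call a record $v$ at slot $t$ *heavy* if $(t,z,\bar v(z))\in A$ for at least half of all $z\in F$. Records at different slots are counted separately.

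Suppose $A$ has $\alpha_t|F|$ keys at slot $t$, so that $\alpha_t\le C_0T$. We claim that at most $4\alpha_t$ records at $t$ are heavy. Otherwise take $k=\lfloor4\alpha_t\rfloor+1$ of them. Then $k\le|F|/(2\nu)$, and inclusion-exclusion gives

$$\alpha_t|F|\ge\frac{k|F|}2-\frac{k^2\nu}2\ge\frac{k|F|}4>\alpha_t|F|,$$

a contradiction. Hence there are at most $4\alpha T$ heavy records in all. Note also that if $w$ is a paid word for $P$, then $w_{\le t}$ is heavy for at least half of the slots $t\in P$.

Let $V_u$ be the number of visible anchors of round $u$. Each of them extends to at least $|u|/(2N)$ heavy records at slots of $u$. Within one level, such a record determines the round and the anchor. Summing within each level and then over the $s$ levels, we get

$$\sum_u\lambda_uV_u\le8N\alpha.\tag{4}$$

Let $V'_u$ be the number of deviant anchors of $u$. Take one of them, with a paid word $w$ for a phase $P$ of $u$ that deviates at the level $\ell$ of $u$. All records $w_{\le t}$ with $t\in P$ list the same values of $\pi_u$, so they all deviate at level $\ell$.

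Now consider a level $\ell'>\ell$. The rounds of this level inside $P$ have equal lengths and are grouped into accepted transcripts. By Lemma 3(b), at most an $\eta$ fraction of them have a permutation different from the predicted one. Therefore $w_{\le t}$ deviates at some level greater than $\ell$ for at most an $s\eta=1/4$ fraction of the slots $t\in P$.

This leaves at least $|P|/4=|u|/(4N)$ heavy records whose *largest* level of deviation is $\ell$. Each of them determines $\ell$, and then $u$ and the anchor. No heavy record is counted twice, even across levels. Thus $\sum_uV'_u|u|/(4N)\le4\alpha T$, that is,

$$\sum_u\lambda_uV'_u\le\frac{16N\alpha}s.\tag{5}$$

It remains to count collisions. For output length $b$, inequality (3) shows that the expected number of values hit by two visible anchors of $u$ is at most $\min(2^b,V_u^22^{-b})$. Splitting the sum over $b$ at $2^b=V_u$ gives two geometric series, each at most $2V_u$. So for a random $g\in\mathcal H$, the expected number of ambiguous sites $(u,g,c)$ is at most $4V_u/s+V'_u$. By (4) and (5), the cores at ambiguous sites have total budget at most

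$$\sum_u\lambda_u\Big(\frac{4V_u}s+V'_u\Big)\le\frac{48N\alpha}s.\qquad\square$$

We can now complete the proof of Theorem 1.

**Theorem 8.** *If $x\notin L$, the algorithm of Figure 2 has $\mathrm{OPT}\le(1+4\varepsilon)\mathrm{ALG}$ on every input.*

**Proof:** By Lemma 6 it suffices to show $W\le3\varepsilon\,\mathrm{ALG}$. If the entry key is never exhausted, no core is reached and $W=0$. So assume $\mathrm{ALG}\ge\varepsilon$.

Let $A$ be the final set of exhausted public keys, and let $\alpha=|A|/(T|F|)$. Then $\mathrm{ALG}\ge\varepsilon\alpha$. If $\alpha>C_0$, we have $W\le2^s\le\varepsilon\,\mathrm{ALG}$. So assume $\alpha\le C_0$. We set aside three kinds of cores $(u,g,c,\omega)$.

1. *The site is ambiguous for $A$.* By Lemma 7, these cores have total budget at most $\varepsilon^2\alpha\le\varepsilon\,\mathrm{ALG}$.

2. *In some lock of the site, the private keys exhausted at the end have weight more than $C$.* These keys paid more than $\lambda_u/(\varepsilon|\mathcal H|)$, which is $1/\varepsilon$ times the budget of all cores at the site. Different sites have different private keys. So these cores have total budget at most $\varepsilon\,\mathrm{ALG}$.

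3. *The core is not of the second kind, and in some lock of the site the exhausted keys open $\omega$ at a moment when no word of that lock is paid.* Fix the lock. The sets of exhausted keys at moments when none of its words is paid form a finite chain. Applying Lemma 4(b) to the largest of them shows that at most a $\delta$ fraction of the tests are affected. A site has fewer than $2^N$ locks. So these cores have total budget at most $\delta2^{N+s}=\varepsilon^2\le\varepsilon\,\mathrm{ALG}$.

We claim that every other core is orderly. Suppose a keyword with set $S$ reaches it. Then $\omega$ is open in the lock $(u,g,c,S)$, so some word of this lock is paid at that moment. Its anchor $a$ is currently visible and has $g(a)=c$.

The site is not ambiguous at the end. Hence $a$ is the only anchor with hash value $c$ that is ever visible, and $a$ is not deviant. It follows that the algorithm breaks ties by $\mathrm{pred}(a)$, and that $S$ is a suffix of $\mathrm{pred}(a)$. The anchor $a$ is the same every time the core is reached, so the core is orderly. □

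**Indivisible queries.** All budgets in $M_x$ have a common denominator of polynomial magnitude, and all bids are integers bounded by a constant. Multiply the budgets by a polynomially bounded integer so that each becomes a multiple of its owner's bid. The bids can be made smaller than the budgets by any prescribed polynomial factor.

The inputs of Theorem 5 then scale to polynomially many unit queries. The algorithm of Figure 2 never splits a unit query. The offline optimum is integral, since it is a bipartite $b$-matching. So the gap of Theorem 1, and Corollary 2, also hold for indivisible queries with small bids.

## 6 Extensions to the Whole Tradeoff

In this section we return to the pairs $(\gamma_w,\gamma_a)$. We ignore keywords without bidders. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest positive bids of a market, and let $B_{\min}$ be its smallest budget. For $0<\varepsilon<1/4$, put

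$$\zeta=\varepsilon^2B_{\min}b_{\min}/b_{\max}.$$

We first show that an additive loss of $\zeta$ is harmless.

**Lemma 9.** *Let $G\le\mathrm{OPT}$ be a nonnegative function of the input. If an online algorithm always earns at least $G-\zeta$, then another always earns at least $(1-2\varepsilon)G$.*

**Proof:** Simulate the given algorithm, discarding any allocation beyond a budget. Give the first $\varepsilon B_{\min}/b_{\max}$ units of the input to their highest bidders. After that, copy the simulated allocation scaled by $1-\varepsilon$. No budget is exceeded.

If the input ends in the first stage, the revenue is OPT. Otherwise $\mathrm{ALG}\ge(1-\varepsilon)G-\zeta$, and the first stage alone gives $\mathrm{ALG}\ge\zeta/\varepsilon$. Hence $(1+\varepsilon)\mathrm{ALG}\ge(1-\varepsilon)G$. □

**An optimal algorithm in polynomial space.** An input may have arbitrarily many batches, so membership in PSPACE needs an argument. Appendix C reduces the problem to a game of polynomial length.

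**Theorem 10.** *In either model of estimates, there is an algorithm with the following behavior. Given a market, a rational pair $(\gamma_w,\gamma_a)$, a rational $\varepsilon\in(0,1/4)$, and $\hat n$ in the frequency model, it either correctly reports that the pair is not achievable, or allocates online so as to achieve $(1-4\varepsilon)(\gamma_w,\gamma_a)$. It uses space polynomial in the size of its input and $1/\varepsilon$.*

Take $\gamma_a=0$ and combine this with Theorem 1. For every fixed $0<\varepsilon<1/(2e)$, distinguishing $\rho(M)\le1-1/e+\varepsilon$ from $\rho(M)\ge1-\varepsilon$ is then PSPACE-complete.

**Hardness along the curve.** In the oracle model, call a pair *universal* if $(1-\varepsilon)(\gamma_w,\gamma_a)$ is achievable in every market for every $\varepsilon\in(0,1)$. The curves of [20, 7] consist of universal pairs. Theorem 1 concerns pairs with $\gamma_w>1-1/e$. The next theorem covers every pair that is not universal, with NP-hardness in place of PSPACE-hardness.

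**Theorem 11.** *In the oracle model, fix a pair $(\gamma_w,\gamma_a)$ that is not universal, and fix $\varepsilon>0$. There is a polynomial-time map from Boolean formulas to markets $M$ with the following properties. If the formula is satisfiable, the pair is not achievable in $M$. If it is unsatisfiable, then $(1-2\varepsilon,1-2\varepsilon)$ is achievable.*

**Proof:** Decreasing $\varepsilon$ if necessary, fix a market $M_0$ in which $(1-2\varepsilon)(\gamma_w,\gamma_a)$ is not achievable. Let $B$ be its total budget, and let $\zeta$ and $b_{\max}$ refer to $M_0$.

Apply Lemma 4 with $C=2B/(\varepsilon\zeta)$ and $\delta=1/C$. Take $Y$ to be the variables of the formula, padded to a power of two at least $\kappa$. Take $\Sigma=\{0,1\}$, and let $\Phi$ be the set of satisfying assignments. Delete the public keys from all combinations, which amounts to taking $A=Y\times\Sigma$.

For each test $\omega$, the market $M$ has a copy of the advertisers of $M_0$, with budgets divided by $|\Omega|$. A private key has budget $\zeta/2$ times its weight, and an entry key has budget $\zeta/2$. For each keyword $j$ of $M_0$, each test $\omega$ and each combination of $\omega$, there is a keyword on which copy $\omega$ bids as it would on $j$. The two private keys of the combination and the entry key bid $b_{\max}/\varepsilon$, $b_{\max}/\varepsilon^2$ and $b_{\max}/\varepsilon^3$ on it.

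Suppose the formula is unsatisfiable, and run the greedy algorithm. Let $Z$ consist of the exhausted keys and all copies that are reached. The argument of Lemma 6 gives $\mathrm{OPT}\le(1+\varepsilon)\mathrm{ALG}+W$, where $W$ is the budget of the reached copies. If $W>0$, the entry key is exhausted, so $\mathrm{ALG}\ge\zeta/2$. If the exhausted private keys have weight at most $C$, then $W\le\delta B=\varepsilon\zeta/2$. Otherwise $\mathrm{ALG}\ge C\zeta/2=B/\varepsilon$. In all cases $W\le\varepsilon\,\mathrm{ALG}$, so $\mathrm{ALG}\ge(1-2\varepsilon)\mathrm{OPT}$.

Now suppose that $\varphi$ satisfies the formula and that some algorithm achieves the pair in $M$. We derive an algorithm for $M_0$. Split each batch equally among the copies, using combinations inside $U_\varphi$ and passing on the recommendation. Give each advertiser of $M_0$ everything that her copies receive.

This simulation preserves EST and does not decrease OPT. The keys pay at most $\zeta$, and each advertiser pays at least as much as her copies together. So the derived algorithm meets its target up to $\zeta$. By Lemma 9, this contradicts the choice of $M_0$. □

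## 7 Conclusion

Knowing the market can raise the best competitive ratio from $1-1/e$ to almost 1. We have shown that recognizing this improvement is PSPACE-complete, and that no efficient algorithm can always obtain a constant part of it unless PSPACE = MA.

Our hard markets are artificial. The spread of their bids and the exponent of their size are large constants depending on $\varepsilon$. It remains open whether Theorem 1 holds when all positive bids are equal, and whether Theorem 11 can be strengthened to PSPACE-hardness. It would also be useful to find natural classes of markets whose own tradeoff can be approached efficiently.

## A Proof of Lemma 3

The arithmetization below, and the merging of claims along a curve, are standard techniques from proofs of IP = PSPACE (see [19, 25, 28]). The point of our version is that the verifier never discards a claim. A lucky coin then only delays the discovery of a false statement. Notation in this appendix is local.

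**Arithmetization.** Take a deterministic polynomial-space machine for $L$ whose unique accepting configuration is its own successor. Encode configurations in $\{0,1\}^n$ so that each bit of the successor depends on a constant number of bits. This defines a successor for every string, and the successor relation has a Boolean formula of polynomial size.

Arithmetizing the formula gives an efficiently evaluable polynomial $P_0(u,v)$ of polynomial degree $\Delta_0$, over any field. Define

$$P_{i+1}(u,v)=\sum_{y\in\{0,1\}^n}P_i(u,y)P_i(y,v).$$

Each $P_i$ has degree at most $\Delta_0$ in $u$ and at most $\Delta_0$ in $v$. On Boolean arguments it is the indicator that $u$ leads to $v$ in $2^i$ steps.

Pass from $P_i$ to $P_{i+1}$ by first forming the product and then summing out one coordinate of $y$ at a time. This gives polynomials $f_0=P_0,f_1,\dots,f_J=P_n$ in $3n$ variables, where $J=n(n+1)$. They have three properties:

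- Each has total degree at most $\Delta=4\Delta_0$.
- For $i\ge1$, each value $f_i(p)$ is the sum or the product of two values of $f_{i-1}$, at points easily computed from $p$.
- At an explicit point $p^*$, the value $f_J(p^*)$ is 1 if $x\in L$ and 0 otherwise.

Let $E$ be the least power of two that is at least $2J/\eta$. Let $R$ be the least power of two that is at least $(2/\eta)\log_2(2\Delta E)$. Put $D=ER$. We work over a prime field of size between $q^R$ and $2q^R$. This size is polynomial and exceeds $2E$. Fix an efficiently computable injection of $[q]^R$ into the field.

**The protocol.** There are $E$ epochs of $R$ rounds each. Only the first message of each epoch is used. The verifier keeps a pool of claims of the form "$f_i(p)=v$", and we call $i$ the *index* of such a claim. Initially the pool holds "$f_J(p^*)=1$". An epoch proceeds as follows.

1. For each index $i\ge1$ that has $k\ge1$ claims, let $\Gamma_i$ be the curve of degree less than $k$ that passes through their points at the arguments $1,\dots,k$. The prover sends a univariate polynomial $g_i$ of degree at most $2\Delta E$. It must take the claimed values at $1,\dots,k$.
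2. The $R$ coins of the epoch determine a field element $r$.
3. Unless this is the last epoch, the prover begins the next message by giving, for each such $i$, the two values of $f_{i-1}$ that determine $f_i(\Gamma_i(r))$. They must yield $g_i(r)$. Both are added to the pool as claims before the next curves are defined.

Claims of index 0 are checked directly. The circuit accepts if all checks pass. No index ever has more than $2E$ claims, so the circuit has polynomial size.

If $x\in L$, the prover sends $g_i=f_i\circ\Gamma_i$ and true values throughout. This proves (a).

**Prediction.** Suppose $x\notin L$, and consider an accepted transcript. The pool always contains the false initial claim. In a given epoch, let $i$ be the least index of a false claim at step 1. Then $i\ge1$ and $g_i\ne f_i\circ\Gamma_i$. Call a string in $[q]^R$ *lucky* if these two polynomials agree at its field element. There are at most $2\Delta E$ lucky strings, and they are determined before the first coin of the epoch.

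Define pred to be the most frequent next symbol among the lucky strings that are consistent with the coins of the epoch so far. Where this is undefined, let pred be arbitrary.

If the coins of an epoch form a lucky string, each wrong prediction at least halves the set of consistent lucky strings. Such an epoch has at most $\log_2(2\Delta E)$ wrong predictions.

If an epoch is unlucky and is not the last, a false claim of index $i-1$ enters the pool. The least false index never increases and never reaches 0. Hence at most $J$ epochs are unlucky, including the last. The total number of wrong predictions is at most

$$JR+E\log_2(2\Delta E)\le\eta ER=\eta D.\qquad\square$$

## B Proof of Lemma 4

We use two published results.

*PCPs of proximity* [4, 12, 10]. There are absolute constants $r$ and $\xi_0>0$, and a polynomial-time algorithm that maps a circuit with Boolean inputs $X$ to a list of constraints. Each constraint is on $r$ Boolean variables from $X$ and an auxiliary set $X'$. Every accepted input extends to an assignment satisfying all constraints. If an assignment to $X$ differs from every accepted input in at least a $1/16$ fraction of positions, then each of its extensions violates at least a $\xi_0$ fraction of the constraints. This includes the case where no input is accepted. By repeating variables and constraints, and halving $\xi_0$, we may assume that $r$ and the number of constraints are powers of two.

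*Parallel repetition* ([23]; [13, Corollary 1.2]). A two-prover game is a projection game if, for each choice of the referee and each answer of the first prover, at most one answer of the second prover is accepted. If such a game has value at most $1-\xi$, its $k$-fold repetition has value at most $(1-\xi^2/16)^k$, whatever the alphabet sizes.

**The basic game.** Let Had be the Hadamard encoding of $\Sigma$. It has length $|\Sigma|$ and relative distance $1/2$. Encode $\varphi\in\Sigma^Y$ by a string $X$ with one block $\mathrm{Had}(\varphi(y))$ for each $y\in Y$. Apply the first result to a circuit that accepts exactly the encodings of members of $\Phi$.

For a set $A$ of public keys, define the following projection game. The referee chooses a constraint and an element $y\in Y$, uniformly and independently, and sends both to the first prover. She must return a satisfying assignment of the constraint and a symbol $\sigma$ with $(y,\sigma)\in A$.

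The second prover is asked for one variable. With probability $1/2$ it is a random variable of the constraint, and otherwise it is a random position of block $y$. His answer must agree with her assignment or with $\mathrm{Had}(\sigma)$, respectively.

Suppose $A$ is as in (b). A strategy of the second prover is an assignment to $X\cup X'$. If its restriction to $X$ is at distance at least $1/16$ from every accepted input, the referee rejects with probability at least $\xi_0/(2r)$.

Otherwise it is within $1/16$ of the encoding of some $\varphi\in\Phi$. For more than a quarter of the $y$, the first prover may not answer $\varphi(y)$, and any other symbol disagrees with $\mathrm{Had}(\varphi(y))$ in half of the block. The referee then rejects with probability at least $\frac12(\frac18-\frac1{16})$.

So the value of the game is at most $1-\xi$, where $\xi=\min(\xi_0/(2r),1/32)$ is an absolute constant.

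**The lock.** Put $m=6C/\delta$. Choose $k$ with $(1-\xi^2/16)^k<\delta/(3m^2)$, and choose a power of two $\kappa\ge3k^2/\delta$.

The tests are the random strings of the referee in the $k$-fold game. They do not depend on $A$, and their number is a power of two.

There is a private key for each prover, each question that this prover can receive, and each answer. Its weight is half the probability of the question. Keys of the first prover have color $\kappa+1$, and keys of the second have color $\kappa+2$.

A test has one combination for each pair of answers that passes all checks other than membership in $A$. The combination consists of the two private keys and the public keys $(y_1,\sigma_1),\dots,(y_k,\sigma_k)$ named by the first prover. There is one exception. If two of $y_1,\dots,y_k$ have the same color, we call the test *degenerate* and omit the public keys. Since $k$ is a constant, the lock has polynomial size.

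For (a), let $U_\varphi$ consist of the honest answers to all questions. Its weight is $\frac12+\frac12=1$.

For (b), consider a random test. The expected number of keys in $U$ that belong to its two questions is at most $2C$. So this number exceeds $m$ with probability at most $\delta/3$. The test is degenerate with probability at most $k^2/\kappa\le\delta/3$.

Suppose that $U\cup A$ opens more than a $\delta$ fraction of the tests. Then more than a $\delta/3$ fraction are open, are not degenerate, and have at most $m$ such keys. Let each prover answer with a uniformly random key of $U$ for the question received, if there is one. They win the repeated game for $A$ with probability at least $\delta/(3m^2)$. This contradicts the choice of $k$. □

## C Proof of Theorem 10

The *type* of a batch is its keyword, together with the recommended advertiser in the oracle model. Let $K$ be the number of types and $m$ the number of advertisers. The target of $(\gamma_w,\gamma_a)$ is a polynomial-time computable function $G(n)$ of the vector $n$ of total amounts of each type.

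Put $\theta=\zeta/(2Kb_{\max})$. Let $\Theta$ be the largest of $\sum_iB_i/b_{\min}$ and, in the frequency model, the numbers $\hat n_j$. The *grid* consists of $0$, $\Theta$, the numbers $\theta(1+\varepsilon^2)^k$ below $\Theta$ for integers $k\ge0$, and the $\hat n_j$. It has polynomially many points.

Let $n'$ be obtained from $n$ by truncating each entry at $\Theta$ and rounding it up to the grid. Truncation changes neither OPT nor EST, and both are monotone. Also $n'=\hat n$ when $n=\hat n$. Hence $G(n')\ge G(n)$.

**A finite game.** In each move the adversary either stops, or picks a type and sends the *chunk* that brings its total to the next grid point. The engine divides the chunk in shares that are multiples of $1/Q$, where $Q=\lceil2mK\Theta b_{\max}/\zeta\rceil$. The engine wins if its final revenue is at least the target minus $\zeta/2$.

This game has polynomial length, and its moves have polynomial size. A depth-first search therefore finds the winner, and the moves of a winning strategy, in polynomial space. If the pair is achievable, the engine wins by rounding down the shares of an achieving algorithm, which loses at most $mK\Theta b_{\max}/Q\le\zeta/2$. So if the engine loses, we report that the pair is not achievable.

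**From the game to an algorithm.** Suppose the engine wins. Whenever the real total of a type passes a grid point below $\Theta$, send the next chunk of that type in the game. Allocate a $1-\varepsilon$ fraction of each real unit according to the shares of its chunk, discarding it once the total exceeds $\Theta$. Give the remaining $\varepsilon$ fraction to the highest bidder who is not exhausted.

At the end, the game has totals $n'$ and revenue $V\ge G(n)-\zeta/2$. Let $Z$ be the set of advertisers exhausted in the real allocation, and let $p_\tau$ be the highest bid outside $Z$ on type $\tau$. The $\varepsilon$ fractions alone show that

$$\mathrm{ALG}\ge\varepsilon\sum_\tau p_\tau n_\tau.$$

Each advertiser in $Z$ pays at least as much as she does in the game. Each other advertiser pays at least a $1-\varepsilon$ fraction of her payment in the game, apart from the parts of chunks that never arrived. For type $\tau$ this part has size at most $\theta+\varepsilon^2n_\tau$. Therefore

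$$\mathrm{ALG}\ge(1-\varepsilon)V-\sum_\tau p_\tau(\theta+\varepsilon^2n_\tau)\ge(1-\varepsilon)V-\frac\zeta2-\varepsilon\,\mathrm{ALG}.$$

It follows that $\mathrm{ALG}\ge(1-2\varepsilon)G(n)-\zeta$. The transformation of Lemma 9 also runs in polynomial space, and gives revenue at least $(1-2\varepsilon)^2G(n)\ge(1-4\varepsilon)G(n)$. □
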